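# Stein's Phenomenon for Interval- and Set-Identified Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the mid-point decision for an interval-identified parameter is admissible under squared error loss, and whether it remains so when several parameters are reported together. In the Gaussian experiment with unknown bounds, the answer is governed by the *imbalance* $\beta$: the difference of the variances of the two bound estimators, divided by the variance of their difference. One mid-point is admissible if and only if $|\beta|<1$. The mid-points of any number of independent problems are jointly admissible if the $\ell_{4/3}$ norm of their imbalances is at most $1/10$, and inadmissible if it is at least $25$. For identical problems, Stein's critical dimension three is thus replaced by a number of exact order $|\beta|^{-4/3}$ as $\beta\to0$. When the identified set is instead an unknown translate of a known compact set, the paper gives a necessary and sufficient condition for admissibility of its estimated center. For semialgebraic sets, the condition is that an effective dimension, which can be fractional, is at most two.

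*Key words and Phrases:* Interval Identification, Admissibility, Stein's Phenomenon, Identifiable Maximal Risk.

*JEL Classifications:* C13, C18, C44.

## 1 Introduction

A decision-maker who has to turn bounds into a single number rarely does so only once. An agency reports an effect for each of many regions, and a firm sets a price in each of many markets. For one parameter, Song (2014) gave a decision-theoretic case for the obvious report. He evaluates a decision by its largest risk over the identified interval, and under squared error loss the mid-point of efficient bound estimators minimizes the maximal regret. Under point identification, optimality of this kind does not add up across problems: the usual estimator of $p$ normal means is inadmissible exactly when $p\ge3$ (Stein (1956)). This paper asks what becomes of the number three under partial identification.

One might expect the phenomenon to disappear. Shrinkage creates bias, and when the parameter can lie at either end of an interval, bias is penalized at first order. This expectation is correct when the interval lengths are known and positive, and also when the two bound estimators in each problem have equal variances. In both cases the mid-points are admissible in every dimension.

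With unknown lengths and unequal variances, a different Stein phenomenon appears, in which the estimated *lengths* of unrelated intervals are used to improve the mid-points. Theorem 1 locates its threshold, up to universal constants, in terms of the $\ell_{4/3}$ norm of the variance imbalances. The critical dimension can be one, two, or arbitrarily large.

Theorem 2 treats identified sets of known shape and unknown location. It characterizes admissibility of the estimated center for every compact set, with no convexity, symmetry or smoothness assumption. Stein's theorem is the case of a one-point set.

The closest work on admissibility under partial identification is Montiel Olea, Qiu and Stoye (2026a), who show that every rule is admissible in a class of Gaussian treatment choice problems. In the estimation problem here, even a minimax regret decision can fail the criterion. Montiel Olea, Qiu and Stoye (2026b) and Semenova (2026) develop minimax regret theory for treatment choice and for scalar point reports, respectively. The literature on ordered means, such as Blumenthal and Cohen (1968), has the same restriction on the means but a point-identified target. I know of no earlier result on the joint admissibility questions studied here.

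Several tools are borrowed. Differential inequalities for the bias go back to Hodges and Lehmann (1951) and Stein (1956), and the use of priors and duality to Blyth (1951) and Stein (1955). The unbiased estimation of entire functions follows Stefanski (1989). Theorem 2 is in the spirit of the recurrence criterion of Brown (1971) and the flow criterion of Lyons (1983), and its proof uses Maz'ya's truncation method (see Bakry et al. (1995)). The anisotropic Sobolev inequality of Cianchi (2000) is related to Lemma A3 below. It uses the volumes of individual level sets, whereas Lemma A3 uses their Minkowski sums.

## 2 Bounds, Loss, and Dominance

Let the distribution of an observation $X$ be indexed by $h$, and let $\Theta(h)\subset\mathbb R^p$ be the identified set. Following Song (2014), the *identifiable maximal risk* of a decision $d=d(X)$ is
$$\rho_h(d)=\sup_{\theta\in\Theta(h)}\mathbf E_h|d-\theta|^2, \tag{1}$$
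where $|\cdot|$ is the Euclidean norm. A decision is *inadmissible* if another has no larger $\rho_h$ at every $h$ and smaller $\rho_h$ at some $h$. Regret differs from $\rho_h$ by a term free of $d$, so it yields the same notion. By Jensen's inequality, randomization can be ignored. All results are exact statements about the following two Gaussian experiments.

**Unknown bounds.** For $j=1,\dots,p$, we observe independent pairs $(X_{U,j},X_{L,j})$ with unknown means $\theta_{U,j}\ge\theta_{L,j}$. Each pair is normal with a known nonsingular covariance matrix $\Sigma_j$, whose diagonal entries are $\sigma_{U,j}^2$ and $\sigma_{L,j}^2$. The identified set is $\prod_j[\theta_{L,j},\theta_{U,j}]$. For $p=1$, this is the Gaussian limit of Song's problem under near identification.

The *mid-point decision* $M$ has coordinates $M_j=(X_{U,j}+X_{L,j})/2$, and we write $m=\mathbf EM$. With $\sigma_{\Delta,j}^2=Var(X_{U,j}-X_{L,j})$, define the *imbalance*
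$$\beta_j=\frac{\sigma_{U,j}^2-\sigma_{L,j}^2}{\sigma_{\Delta,j}^2}. \tag{2}$$
It is convenient to put
$$w_j=\sigma_{\Delta,j}/2,\qquad R_j=(X_{U,j}-X_{L,j})/\sigma_{\Delta,j},\qquad W_j=M_j-w_j\beta_jR_j.$$
Then $R\sim N(r,I_p)$ and $W\sim N(\mu,\mathrm{diag}(v_1,\dots,v_p))$ are independent, with known $v_j>0$. The parameter is $h=(\mu,r)\in\mathbb R^p\times[0,\infty)^p$, and the $j$-th interval is $[m_j-w_jr_j,m_j+w_jr_j]$.

**Known shape.** We observe $X\sim N(m,\Sigma)$, with $\Sigma$ known and nonsingular and $m\in\mathbb R^p$ unknown. The identified set is $m+K$ for a known nonempty compact set $K$. We translate $K$ so that its smallest enclosing ball, of radius $\varrho$, is centered at zero. Then $X$ is the analogue of the mid-point decision.

A decision-maker who knew $m$ and reported $m+b$ would have regret
$$\Phi(b)=\max_{k\in K}|b-k|^2-\varrho^2=|b|^2+\Phi_0(b),\qquad \Phi_0(b)=\max_{k\in K}\{|k|^2-\varrho^2-2k^\top b\}. \tag{3}$$
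The function $\Phi_0$ is convex and vanishes at zero. It is nonnegative, because $\Phi_0(b)\ge\Phi_0(\varepsilon b)/\varepsilon\ge-\varepsilon|b|^2$ for $0<\varepsilon<1$. For $t>0$, let
$$D(t)=\{b\in\mathbb R^p:\Phi(b)\le t\}.$$
This is a convex body with zero in its interior, contained in the ball of radius $\sqrt t$.

## 3 Admissibility of Mid-Point Decisions

### 3.1 Overview and Examples

Write a competitor to the mid-point as $M+g$, and let $b=\mathbf E_hg$ be its bias. Lemma A1 shows that
$$\rho_h(M+g)-\rho_h(M)=\mathbf E_h|g|^2+2\sum_j\left\{v_j\frac{\partial b_j}{\partial\mu_j}+w_j\left(\beta_j\frac{\partial b_j}{\partial r_j}+r_j|b_j|\right)\right\}. \tag{4}$$
The term $r_j|b_j|$ is the price of partial identification. If $\beta_j>0$, a positive bias can pay this price by decaying in $r_j$ at the logarithmic rate $r_j/\beta_j$. But a bias is a Gaussian convolution, which limits how fast it can change.

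The following heuristic, which is not used in the proofs, explains the exponent $4/3$. Suppose all imbalances equal $\beta>0$. Near $r=(t,\dots,t)$, the bias is about as flexible as a polynomial of degree $|r|^2=pt^2$ on an interval of length $|r|=\sqrt p\,t$. At distance $t$ outside that interval, a Chebyshev polynomial has a logarithm of order $p^{3/4}t^2$. The required change in the logarithm between $r_j=t$ and $r_j=0$ is $t^2/(2\beta)$. These are comparable when $\beta p^{3/4}$ is of order one.

For a set of known shape, regard the bias as a function of $x=\Sigma^{-1}m/2$. The counterpart of (4) is
$$\rho_m(X+g)-\rho_m(X)=\mathbf E_m|g-b|^2+\operatorname{div}b(x)+\Phi(b(x)). \tag{5}$$
Here the question is whether a divergence can pay for $\Phi(b)$ on all of $\mathbb R^p$.

**Example 1 (Bounds from Separate Samples):** If the two bound estimators are independent, then $\beta=(\sigma_U^2-\sigma_L^2)/(\sigma_U^2+\sigma_L^2)\in(-1,1)$.

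**Example 2 (One Efficient Bound):** Suppose that one of the two estimators would be efficient if the bounds coincided, as least squares is relative to instrumental variables in Hausman (1978). Their covariance is then the smaller variance, so $|\beta|=1$.

**Example 3 (Sensitivity Analysis):** Suppose that $X$ estimates $\theta$ with an unknown bias in a known set $-K$, as in analyses of local misspecification (e.g. Armstrong and Kolesár (2021)). The identified set is $m+K$.

### 3.2 Intervals with Unknown Bounds

Let $\|\beta\|_q$ denote the $\ell_q$ norm of $(\beta_1,\dots,\beta_p)$.

**THEOREM 1:** *Consider the experiment with unknown bounds, for any $p\ge1$.*

(i) *The mid-point decision is admissible if $\|\beta\|_{4/3}\le1/10$. It is also admissible if $\|\beta\|_1<1$.*

(ii) *The mid-point decision is inadmissible if $\|\beta\|_{4/3}\ge25$. It is also inadmissible if $\max_j|\beta_j|\ge1$, or if $\min_j|\beta_j|>2/(1+\sqrt p)$. In each case, some decision $M+g(R)$ has strictly smaller risk at every $h$.*

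The constants $1/10$ and $25$ are not claimed to be best possible. Inadmissibility persists when independent problems are added, since their mid-points can be appended to a dominating decision. The next result is therefore immediate.

**COROLLARY 1:** *Suppose that all $\Sigma_j$ are equal, with imbalance $\beta$. There is $p^*\in\{1,2,\dots,\infty\}$ such that the mid-point decision is admissible exactly when $p<p^*$. If $\beta=0$, then $p^*=\infty$. Otherwise,*
$$(10|\beta|)^{-4/3}<p^*\le\left\lceil(25/|\beta|)^{4/3}\right\rceil .$$
*Moreover, $p^*=1$ if and only if $|\beta|\ge1$, and $p^*=2$ if $2\sqrt2-2<|\beta|<1$.*

**REMARKS 1:** The difference (4) also equals the maximum over $\theta\in\Theta(h)$ of $\mathbf E_h|M+g-\theta|^2-\mathbf E_h|M-\theta|^2$, and the proof of (i) shows that it is everywhere nonpositive only if $g=0$ a.e. Hence Theorem 1 also holds for ordinary admissibility, with $(h,\theta)$ as the parameter.

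**2:** The imbalances do not depend on the units of measurement. Hence Theorem 1 holds for any positively weighted sum of squared errors.

**3:** Song (2014) notes that his decision need not impose the ordering of the bounds. For $p=1$ and $|\beta|<1$, no use of the ordering gives a uniform improvement. For $|\beta|\ge1$, the mid-point is dominated by the rule that switches to $W$ when the estimated bounds cross. Here $W=\tau^*X_U+(1-\tau^*)X_L$, with $\tau^*=(1-\beta)/2$, is the efficient estimator under point identification.

**Examples 1 and 2 (Cont'd):** In Example 2, even one mid-point is inadmissible. In Example 1, one mid-point is always admissible, but two are jointly inadmissible if the variance ratio in each problem exceeds $5+4\sqrt2\approx10.7$. Similarly, the covariance matrix in Song's simulation design with $(a_U,a_L)=(4,1)$ has $\beta\approx0.88$, so its critical dimension is two.

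### 3.3 Sets of Known Shape

Sums of sets below are Minkowski sums, and $vol$ denotes Lebesgue measure.

**THEOREM 2:** *In the experiment with known shape, $X$ is inadmissible if and only if there are positive numbers $t_1,t_2,\dots$ such that*
$$\sum_{i=1}^\infty t_i<\infty\quad\text{and}\quad\inf_{n\ge1}\frac{vol\big(D(t_1)+\cdots+D(t_n)\big)}{n}>0. \tag{6}$$
*In that case, some decision has strictly smaller risk at every $m$.*

The condition does not involve $\Sigma$. For sets described by finitely many polynomial inequalities, it reduces to one number. We write $\asymp$ for equality up to positive constant factors.

**COROLLARY 2:** *Suppose that $vol(D(t))\asymp t^{\,p-p_K/2}$ as $t\downarrow0$. Then $X$ is admissible if and only if $p_K\le2$. Every semialgebraic $K$ has such an effective dimension $p_K$, which is a rational number in $[0,p]$.*

**Example 3 (Cont'd):** If $K=\prod_j[-\ell_j,\ell_j]$, then $\Phi(b)=|b|^2+2\sum_j\ell_j|b_j|$. Hence $p_K$ is the number of point-identified coordinates.

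Let $K$ be an ellipsoid whose longest axis has multiplicity $q$. Near zero, $\Phi(b)\asymp|b'|+|b''|^2$, where $b'$ is the component along the longest axes and $b''$ is the rest. Hence $p_K=p-q$. The center of a ball is admissible in every dimension, while slightly shortening three of the axes of a ball in $\mathbb R^4$ makes it inadmissible.

Finally, let $K=\{k:|k|^2+\sum_{j\ge2}k_j^{2l}\le1\}$ for an integer $l\ge1$. Near zero, (3) gives $\Phi(b)\asymp|b_1|+\sum_{j\ge2}|b_j|^{2l/(2l-1)}$. Thus $p_K=(p-1)/l$, and Stein's phenomenon begins exactly at $p=2l+2$.

## 4 Conclusion

Partial identification replaces Stein's dimension count with other quantities. With unknown bounds, the relevant quantity is $\sum_j|\beta_j|^{4/3}$. With a known shape, it is the volume growth in (6), which reflects how the set touches its smallest enclosing sphere.

The second characterization is exact. The first is exact for one parameter and sharp up to universal constants in general, and the exact boundary for $p\ge2$ remains open. The paper also does not determine how large the improvements can be.

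## 5 Appendix

### 5.1 Appendix A: Standard Results

**(F1)** The logarithm of a locally uniformly convergent integral of moduli of entire functions is subharmonic, or identically $-\infty$. Suppose such an integral $F$ satisfies $F\le S_1$ on the segment $[\alpha L,L]$, where $0<\alpha<1$, and $F\le S_2$ on $|z|=L$. The two-constants theorem (Ransford (1995)) gives
$$F(0)\le S_1^{1-\omega}S_2^{\omega},\qquad\omega=(4/\pi)\arctan\sqrt\alpha .$$
Here $\omega$ is the harmonic measure of the circle at zero in the slit disc. To compute it, map the slit disc to the upper unit half-disc by a Möbius map and a square root, sending $0$ to $i\sqrt\alpha$.

**(F2)** For a compact convex set $Q$, the width $\mathrm{wd}(Q,\xi)=\max_Q\xi^\top x-\min_Q\xi^\top x$ is additive in $Q$ and is the support function of $Q-Q$. If $Q$ is a convex body in $\mathbb R^p$, then $Q-Q$ lies in a translate of $(p+1)Q$. By John's theorem, $\mathcal E\subset Q-Q\subset\sqrt p\,\mathcal E$ for some centered ellipsoid $\mathcal E$. Finally,
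$$vol(Q+\varepsilon G)=\sum_{l=0}^p\binom pl\varepsilon^lV(Q[p-l],G[l]),$$
where the mixed volumes are monotone and homogeneous in each argument (Schneider (2014)).

**(F3)** Let $\mathcal L(g,\pi)$ be convex and lower semicontinuous in $g$ on a compact convex set, and concave in $\pi$ on a convex set. Then $\min_g\sup_\pi\mathcal L=\sup_\pi\min_g\mathcal L$ (Fan (1953)).

**(F4)** Maximizing a polynomial over a semialgebraic family of compact sets gives a semialgebraic function. A positive semialgebraic function of $t>0$ is asymptotic, as $t\downarrow0$, to a constant times a rational power of $t$ (Bochnak, Coste and Roy (1998)).

### 5.2 Appendix B: Mathematical Proofs

The letter $C$ denotes finite positive constants that may change from line to line. Reflecting the $j$-th problem about zero changes the sign of $\beta_j$, so we assume throughout that $\beta_j\ge0$.

**LEMMA A1:** *Identities (4) and (5) hold whenever $g$ is square integrable. If their left sides are everywhere nonpositive, then $\mathbf E|g|^2$, $b$, and the first derivatives of $b$ are bounded on the parameter space. In the case of (4), $b$ is then entire and satisfies*
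$$|b(\mu,r+z)|\le Ce^{|z|^2/2}\quad\text{for all }\mu\in\mathbb R^p,\ r\ge0,\ z\in\mathbb C^p. \tag{7}$$

**PROOF:** Gaussian likelihood ratios are square integrable, also for complex shifts. Hence $b$ is entire and can be differentiated under the integral. Let $d_0$ be $M$ or $X$, and $d=d_0+g$. Then
$$\mathbf E|d-\theta|^2=\mathbf E|d-m|^2+\{|\theta-m|^2-2b^\top(\theta-m)\},$$
$$\mathbf E|d-m|^2=\mathbf E|d_0-m|^2+\mathbf E|g|^2+2\sum_jCov(d_{0,j},g_j).$$
The maximum of the braces over the identified set exceeds its value for $b=0$ by $2\sum_jw_jr_j|b_j|$ in the first experiment, and by $\Phi_0(b)$ in the second. Differentiation gives
$$Cov(M_j,g_j)=v_j\frac{\partial b_j}{\partial\mu_j}+w_j\beta_j\frac{\partial b_j}{\partial r_j},\qquad 2\sum_jCov(X_j,g_j)=\operatorname{div}b(x).$$
This proves (4) and (5).

Both excesses are nonnegative. Thus $\rho(d)\le\rho(d_0)$ implies $\mathbf E|d-m|^2\le\mathbf E|d_0-m|^2$, and so $\mathbf E|g|^2\le4\mathbf E|d_0-m|^2$, which is constant. The remaining bounds follow from the Cauchy-Schwarz inequality. For (7), use $\mathbf E|\exp\{z^\top(R-r)-z^\top z/2\}|^2=e^{|z|^2}$. ■

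**LEMMA A2:** *Suppose that (4) is everywhere nonpositive and that $g$ is not a.e. zero. Let $\bar\beta_j\in(0,1)$ satisfy $\bar\beta_j\ge\beta_j$, and let $\lambda\in(0,1]$. For $t\in[1,\infty)^p$, put*
$$\pi_t(r)=\exp\Big\{-\frac{\lambda|r|^2}2-\sum_j\frac{(t_j^2-r_j^2)_+}{2\bar\beta_j}\Big\},\qquad A=\{r\ge0:\min_jr_j<1\}.$$
*There are a probability density $\nu$ and constants $\varepsilon,C>0$, all independent of $t$, such that $B(r)=\sum_jw_j\int|b_j(\mu,r)|\nu(\mu)d\mu$ satisfies*
$$\int_AB\pi_t\ge\frac\varepsilon2\int_{r\ge0}B\pi_t\quad\text{and}\quad\int_AB\pi_t\ge\exp\Big\{-\frac{1+\lambda}2|t|^2-C|t|\Big\}. \tag{8}$$

**PROOF:** Let $2\varepsilon=\min_j\min\{\lambda\bar\beta_j,1-\lambda\bar\beta_j\}$ and $\nu(\mu)\propto\exp(-\varepsilon\sum_jw_j|\mu_j|/v_j)$. Then, almost everywhere,
$$\beta_j|\partial_j\pi_t|\le(1-2\varepsilon)r_j\pi_t,\qquad v_j|\partial_j\nu|\le\varepsilon w_j\nu .$$
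Put $\chi(r)=\prod_j\min(r_j,1)$ and $G(r)=\int\mathbf E_{\mu,r}|g|^2\,\nu(\mu)d\mu$. Multiply (4) by $\nu\chi\pi_t/2$ and integrate by parts over the parameter space. There are no boundary terms, by Lemma A1 and because $\chi$ vanishes on the boundary of the orthant. We obtain
$$\frac12\int G\chi\pi_t+\sum_jw_j\iint|b_j|\,\nu\pi_t\,\{(2\varepsilon r_j-\varepsilon)\chi-|\partial_j\chi|\}\le0 .$$
The braces are at least $\varepsilon$ off $A$ and at least $-1-\varepsilon$ on $A$. Therefore
$$\frac12\int G\chi\pi_t+\varepsilon\int_{r\ge0}B\pi_t\le2\int_AB\pi_t .$$
This gives the first inequality. Since $g$ is nonzero on a bounded set of positive measure, $G(r)\ge C^{-1}\exp(-|r|^2/2-C|r|)$. Integrating $G\chi\pi_t$ over the cube $t+[0,1]^p$ gives the second. ■

The next lemma is the main step in Theorem 2. For a convex body $Q$, write $[u]_Q=\sup_x vol(Q)^{-1}\int_{x+Q}u$.

**LEMMA A3:** *For each $p\ge0$ and $\delta>0$, there is $C=C(p,\delta)$ with the following property. For $0\le s\le T$, let $D_s\subset\mathbb R^p$ be compact convex sets containing zero and let $t_s\ge0$, both piecewise constant in $s$ with finitely many pieces. Let $Q_0$ be a convex body, and put $Q_s=Q_0+\int_0^sD_v\,dv$. Suppose that $vol(Q_s)\ge cs$ for all $s$, where $c>0$.*

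*Let $u\ge0$ be bounded, Lipschitz and integrable, and let $f\ge0$ be integrable. Suppose that for almost every $x$,*
$$\nabla u(x)^\top b\le f(x)+t_s\quad\text{for all }s\text{ and all }b\in D_s. \tag{9}$$
*Then*
$$[u]_{Q_0}\le\delta\|u\|_\infty+C\left(\frac1c\int f+\int_0^Tt_s\,ds+\frac{\int u}{vol(Q_T)}\right). \tag{10}$$

**PROOF:** We use induction on $p$. The space $\mathbb R^0$ is a point of volume one, where (10) holds with $C=1$. Let $p\ge1$, and assume without loss of generality that $\delta\le1/4$.

*Step 1: One direction hardly grows.* We find $\eta\in(0,1]$ and $C_1$, depending only on $(p,\delta)$, such that (10) holds with constant $C_1$ whenever
$$\mathrm{wd}(Q_T,\xi)\le(1+\eta)\,\mathrm{wd}(Q_0,\xi)\quad\text{for some }\xi\ne0.$$

Take points of $Q_0$ that minimize and maximize $\xi^\top x$. Choose volume-preserving affine coordinates $(\bar x,z)\in\mathbb R^{p-1}\times\mathbb R$ in which these points are $(0,0)$ and $(0,\ell)$, and $\xi^\top x$ depends only on $z$. Then $Q_0\subset\{0\le z\le\ell\}$. Let $\bar Q_s$ and $\bar D_s$ be the projections to $\mathbb R^{p-1}$. The length of the vertical chord of $Q_s$ is a concave function on $\bar Q_s$, with maximum between $\ell$ and $2\ell$. Hence
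$$\frac\ell p\,vol(\bar Q_s)\le vol(Q_s)\le2\ell\,vol(\bar Q_s). \tag{11}$$
If $\zeta_s$ is the width of $D_s$ in the coordinate $z$, then $\int_0^T\zeta_s\,ds\le\eta\ell$.

Let $\chi$ equal one on $[0,\ell]$, decrease linearly to zero at $-\ell$ and $2\ell$, and vanish beyond. Define $\bar u(\bar x)=(2\ell)^{-1}\int\chi(z)u(\bar x,z)dz$, and define $\bar f$ in the same way. For $b=(\bar b,b_z)\in D_s$, we have $|b_z|\le\zeta_s$. Thus (9) and integration by parts in $z$ give
$$\nabla\bar u^\top\bar b\le\bar f+t_s+\frac{b_z}{2\ell}\int\chi'u\,dz\le\bar f+t_s+\frac{\zeta_s}\ell\|u\|_\infty .$$
Apply the induction hypothesis to the projected sets, with $c/(2\ell)$ in place of $c$ and with $C'=C(p-1,\delta/(4p))$. Using (11) and $\|\bar u\|_\infty\le\|u\|_\infty$, we get
$$\frac{\int_{Q_0}u}{vol(Q_0)}\le2p[\bar u]_{\bar Q_0}\le\frac\delta2\|u\|_\infty+2pC'\left(\frac1c\int f+\int_0^Tt_s\,ds+\eta\|u\|_\infty+\frac{\int u}{vol(Q_T)}\right).$$
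The same holds for every translate of $u$. Take $C_1=2pC'$ and $\eta=\min\{1,\delta/(2C_1)\}$.

*Step 2: The general case.* Let $s_0=0$. Let $s_{j+1}$ be the first $s>s_j$ at which $\mathrm{wd}(Q_s,\xi)\ge(1+\eta)\mathrm{wd}(Q_{s_j},\xi)$ for all $\xi$, or $T$ if there is none. We reach $s_n=T$ after finitely many steps. By continuity, Step 1 applies on each $[s_j,s_{j+1}]$. Put
$$V_j=vol(Q_{s_j}),\qquad\varepsilon_j=\int_{s_j}^{s_{j+1}}t_s\,ds,\qquad\kappa=\delta/C_1,$$
$$\alpha_j=\inf\{\alpha\ge0:vol\{u>\alpha\}\le\kappa V_j\}.$$

Fix $1\le j\le n-1$ with $d_j=\alpha_j-\alpha_{j+1}>0$. The functions
$$u_j=(\min(u,\alpha_j)-\alpha_{j+1})_+,\qquad f_j=f\cdot1\{\alpha_{j+1}<u<\alpha_j\}$$
satisfy (9). Also $\|u_j\|_\infty\le d_j$ and $\int u_j\le\kappa d_jV_{j+1}$. Step 1 therefore yields
$$[u_j]_{Q_{s_j}}\le2\delta d_j+C_1\Big(\frac1c\int f_j+\varepsilon_j\Big). \tag{12}$$

To bound the left side from below, let $E=\int_{s_{j-1}}^{s_j}D_s\,ds$. In every direction, its width is at least $\eta/2$ times that of $Q_{s_j}$. By (F2), $\Lambda E$ contains a translate of $-Q_{s_j}$, where $\Lambda=2(p+1)/\eta$.

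The set $\Omega=\{u\ge\alpha_j\}$ has finite volume at least $\kappa V_j\ge\kappa cs_j$, and $u_j=d_j$ on it. Any $y\in\Lambda E$ is the endpoint of a polygonal path from zero, run over $[s_{j-1},s_j]$ with velocity in $\Lambda D_s$. Integrating (9) along the reflected path from each $x\in\Omega$ gives
$$d_j-\frac1{vol(\Omega)}\int_\Omega u_j(x-y)\,dx\le\Lambda\Big(\frac1{\kappa c}\int f_j+\varepsilon_{j-1}\Big).$$
Average over $y$ in the translate of $-Q_{s_j}$, and use (12) and $2\delta\le1/2$. The result is
$$d_j\le C\Big(\frac1c\int f_j+\varepsilon_{j-1}+\varepsilon_j\Big).$$
Now $\sum_jf_j\le f$, and $\alpha_n\le\int u/(\kappa V_n)$ by Markov's inequality. Summing over $j$ bounds $\alpha_1$ by a constant times the parenthesis in (10).

Finally, $u_0=(u-\alpha_1)_+$ satisfies (9) and $\int u_0\le\kappa V_1\|u\|_\infty$. Step 1 on $[0,s_1]$ gives
$$[u]_{Q_0}\le\alpha_1+[u_0]_{Q_0}\le\alpha_1+2\delta\|u\|_\infty+C_1\Big(\frac1c\int f+\varepsilon_0\Big).$$
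This proves (10) with $2\delta$ in place of $\delta$, which suffices. ■

**PROOF OF THEOREM 1:** (i) Suppose that (4) is everywhere nonpositive and that $g$ is not a.e. zero. We contradict (8).

*The case $\|\beta\|_1<1$.* Choose $\bar\beta$ and $\lambda$ in Lemma A2 with $(1+\lambda)\|\bar\beta\|_1<1$, and let $t_j=T\bar\beta_j^{1/2}$ with $T\to\infty$. On $A$, we have $\pi_t(r)\le Ce^{-T^2/2}e^{-\lambda|r|^2/2}$. Since $B$ is bounded, $\int_AB\pi_t\le Ce^{-T^2/2}$. This contradicts the second inequality in (8), because $|t|^2=T^2\|\bar\beta\|_1$.

*The case $\|\beta\|_{4/3}\le1/10$.* Choose $\bar\beta$ with $N=\|\bar\beta\|_{4/3}<0.11$, and take $\lambda=1$. Let $a_j=(\bar\beta_j/N)^{2/3}$, so that $|a|=1$. Let $t=Ta$ and $S=\int_{r\ge0}B\pi_t$. By (8),
$$S\ge\exp(-T^2-CT). \tag{13}$$

Partition $A$ into the sets $A_J=\{r\ge0:r_j<1\text{ exactly when }j\in J\}$, for nonempty $J$. Fix $J$. Let $a_J$ be $a$ with its coordinates outside $J$ set to zero, and let $\xi=a_J/|a_J|$. Extend $B$ to complex arguments by its defining formula, and for $z\in\mathbb C$ put
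$$F(z)=\int_{A_J}B(r+z\xi)\left|e^{-(r+z\xi)^\top(r+z\xi)/2}\right|\exp\Big\{-\sum_{j\notin J}\frac{(t_j^2-r_j^2)_+}{2\bar\beta_j}\Big\}dr .$$
This is an integral of moduli of entire functions of $z$. For $z=x+iy$, the middle factor is $\exp(-|r+x\xi|^2/2+y^2/2)$. Hence (7) gives $F(z)\le Ce^{|z|^2}$, with $C$ independent of $T$.

For real $x\ge T|a_J|$, we have $(r+x\xi)_j\ge t_j$ for $j\in J$. The integrand is then $(B\pi_t)(r+x\xi)$, and so $F(x)\le S$.

Apply (F1) with $L=2T$ and $\alpha=|a_J|/2$. Since $\omega\le0.901|a_J|^{1/2}$, (13) gives
$$F(0)\le S\big(Ce^{4T^2}/S\big)^\omega\le S\exp\{4.51|a_J|^{1/2}T^2+CT\}.$$
On the other hand,
$$\sum_{j\in J}\frac{t_j^2}{2\bar\beta_j}=\frac{T^2}{2N}\sum_{j\in J}a_j^{1/2}\ge4.54|a_J|^{1/2}T^2 .$$
As $r_j<1$ for $j\in J$ on $A_J$, it follows that
$$\int_{A_J}B\pi_t\le C\exp\{-4.54|a_J|^{1/2}T^2\}F(0)=o(S).$$
Summing over $J$ contradicts the first inequality in (8).

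(ii) *The case $\beta_j\ge1$ for some $j$.* Change only this coordinate, and drop the subscript. Take $g=w\beta R_-$, where $R_-=\max(-R,0)$, and put $c(r)=\mathbf ER_-$. Then $c'+rc=\mathbf E[RR_-]=-\mathbf ER_-^2$ and $rc\le\beta rc$. So (4) is at most $-w^2\beta^2\mathbf ER_-^2<0$.

From now on, assume that all $\beta_j<1$. We take $g_j=\delta\gamma_j(R)/w_j$ and put $c_j(r)=\mathbf E_r\gamma_j(R)$. Then (4) equals
$$\delta^2\sum_j\frac{\mathbf E_r\gamma_j^2}{w_j^2}+2\delta\,\Gamma(r),\qquad\Gamma=\sum_j(\beta_j\partial_jc_j+r_j|c_j|).$$
A small $\delta>0$ thus gives a strict improvement everywhere, provided that
$$0<\mathbf E_r|\gamma|^2\le-C\,\Gamma(r)\quad\text{for all }r\ge0. \tag{14}$$

*The case $N=\|\beta\|_{4/3}\ge25$.* Discard the coordinates with $\beta_j=0$. Let $a_j=(\beta_j/N)^{2/3}$, so that $|a|=1$ and $a_j^2<25^{-4/3}<1/73$. Let $H(q)=\cosh\sqrt q$, which is entire. With $s_0\ge1$ to be chosen, define on $\mathbb C^p$
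$$s=a^\top z+s_0,\qquad u_j=a_js-z_j,\qquad q_j=\frac{s^3u_j}{25^2},\qquad c_j(z)=e^{-z^\top z/8}H(q_j).$$

We first show that $c_j$ is the mean of a suitable statistic. Both $|s|$ and $|u_j|$ are at most $|z|+s_0$, since the linear part of $u_j$ has norm $(1-a_j^2)^{1/2}$. Hence $|H(q_j)|\le Ce^{|z|^2/24}$, and
$$|c_j(x+iy)|\le C\exp(-|x|^2/12+|y|^2/6).$$
Let $\gamma_j(x)=\mathbf Ec_j(x+iZ)$, with $Z\sim N(0,I_p)$. This function is real, and $|\gamma_j(x)|\le Ce^{-|x|^2/12}$. If $Z'$ is an independent copy of $Z$, the law of $Z'+iZ$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives $\mathbf E_r\gamma_j(R)=\mathbf Ec_j(r+Z'+iZ)=c_j(r)$. Moreover,
$$\mathbf E_r|\gamma|^2\le C\,\mathbf E_re^{-|R|^2/6}\le Ce^{-|r|^2/8}.$$

For (14), it remains to show that $e^{|r|^2/8}\Gamma=\sum_j\Gamma_j\le-1$, where
$$\Gamma_j=\beta_jH'(q_j)\partial_jq_j-\beta_jr_jH(q_j)/4+r_j|H(q_j)|.$$
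At $z=r\ge0$, we have $s\ge s_0$, $r_j\le s/a_j$ and $u_j\le a_js$. Thus
$$25^2\,\partial_jq_j=3a_js^2u_j-(1-a_j^2)s^3\le-(1-4a_j^2)s^3\le-0.94s^3 .$$

If $q_j<4$, then $|H(q_j)|$ and $|H'(q_j)|$ are at most $4$. So $\Gamma_j\le Cs^3$, with $C$ independent of $s_0$.

If $q_j\ge4$, then $u_j>0$ and $H'(q_j)\ge0.96H(q_j)/(2\sqrt{q_j})$, because $\tanh2>0.96$. We also have $\beta_j/25\ge a_j^{3/2}$ and
$$r_j\sqrt{u_j}=(a_js-u_j)\sqrt{u_j}\le\frac2{3\sqrt3}(a_js)^{3/2}\le0.4(a_js)^{3/2}.$$
Consequently,
$$\Gamma_j\le(-0.45+0.4)\frac{(a_js)^{3/2}}{\sqrt{u_j}}H(q_j)\le-0.05\,a_js\,H(q_j).$$

Finally, $\sum_ja_ju_j=s_0$ and $|a|=1$, so some $j$ has $u_j\ge a_js_0\ge a_*$, where $a_*=\min_ia_i$. For this $j$, $q_j\ge a_*s^3/25^2$, which exceeds $4$ if $s_0$ is large. Hence
$$\sum_j\Gamma_j\le Cs^3-0.05\,a_*s\cosh\big(a_*^{1/2}s^{3/2}/25\big).$$
For large enough $s_0$, this is at most $-1$ for all $s\ge s_0$.

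*The case $\beta_*=\min_j\beta_j>2/(1+\sqrt p)$.* Put $\lambda=2/\{\beta_*(1+\sqrt p)\}<1$ and
$$s_j(r)=s_0+\frac{r_j+p^{-1/2}\sum_ir_i}{(2+2p^{-1/2})^{1/2}} .$$
The linear part of $s_j$ has norm one. Hence the bounded positive statistic
$$\gamma_j=(1-\lambda)^{-1/2}\exp\{-\lambda s_j(R)^2/(2-2\lambda)\}$$
has mean $c_j=\exp(-\lambda s_j(r)^2/2)$, and $\mathbf E_r\gamma_j^2\le Cc_j$. Differentiating gives
$$\Gamma\le\sum_j\Big\{r_j-\frac{\lambda\beta_*}2\Big(r_j+p^{-1/2}\sum_ir_i+s_0\Big)\Big\}c_j .$$

Let $r_k$ be the smallest coordinate of $r$, so that $c_k=\max_jc_j$. If $r_j\le r_k+1$, then $p^{-1/2}\sum_ir_i\ge\sqrt p(r_j-1)$, and the braces are at most $-1$ for large $s_0$. If $r_j>r_k+1$, then $s_j-s_k\ge1/2$. For large $s_0$, this gives
$$r_jc_j\le2s_je^{-\lambda s_j/4}c_k\le c_k/(2p).$$
Thus $\Gamma\le-c_k/2$, which proves (14). ■

**PROOF OF THEOREM 2:** *Inadmissibility implies (6).* Let $X+g$ dominate $X$. By (5) and Lemma A1, its bias $b$ is smooth, bounded and Lipschitz, and
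$$\psi:=-\operatorname{div}b\ge\Phi(b)\ge|b|^2 .$$
It is not identically zero, for otherwise (5) would force $g=0$ a.e.

Let $\varphi_s$ be the flow of the vector field $-b$. Let $Y_0$ be uniform on a ball on which $\psi$ is bounded away from zero, and put $Y_s=\varphi_s(Y_0)$ and $A_s=\int_0^s\psi(Y_v)dv$. The density of $Y_0$ is at most $C\psi$, and the Jacobian of $Y_0\mapsto Y_s$ is $e^{A_s}$. For any Borel set $E$, a change of variables gives
$$\mathbf E\int_0^\infty e^{A_s/2}1\{Y_s\in E\}ds\le C\int_E\int_0^\infty\psi(\varphi_{-s}x)\exp\Big\{-\frac12\int_0^s\psi(\varphi_{-v}x)dv\Big\}ds\,dx\le2C\,vol(E).$$
Put $\lambda_s=\exp\{-A_s/(4p)\}$, and let $E$ be convex and contain zero. If $l\le A_s<l+1$ and $\lambda_sY_s\in E$, then $Y_s\in e^{(l+1)/(4p)}E$. Summing over integers $l\ge0$, we obtain
$$\int_0^\infty P\{\lambda_sY_s\in E\}ds\le C\sum_le^{-l/2}e^{(l+1)/4}\,vol(E)\le C\,vol(E). \tag{15}$$

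Define
$$t_i=2^{-i}+\mathbf E\int_{i-1}^i\lambda_v\psi(Y_v)dv,\qquad S_n=D(t_1)+\cdots+D(t_n).$$
Then $\sum_it_i\le1+4p$. For $s\le n$, write
$$\lambda_s(Y_0-Y_s)=\sum_{i\le n}U_i,\qquad U_i=\int_{i-1}^i1\{v\le s\}\lambda_sb(Y_v)dv .$$
Since $\lambda_s\le\lambda_v\le1$ for $v\le s$, convexity and $\Phi(0)=0$ give $\mathbf E\Phi(U_i)\le t_i$. They also give $U_i\in(1+\Phi(U_i)/t_i)D(t_i)$. Hence $\mathbf E|\xi^\top U_i|\le2\,\mathrm{wd}(D(t_i),\xi)$ for every $\xi$. As $Y_0$ lies in a fixed multiple of $D(t_1)$,
$$\mathbf E|\xi^\top\lambda_sY_s|\le C\,\mathrm{wd}(S_n,\xi)\quad\text{for all }\xi\text{ and all }s\le n.$$

Apply this to the $p$ coordinate functionals in a basis in which John's ellipsoid for $S_n-S_n$ is the unit ball. Markov's inequality gives $P\{\lambda_sY_s\in C(S_n-S_n)\}\ge1/2$ for $s\le n$, with $C$ independent of $n$ and $s$. By (15) and (F2), $n/2\le C\,vol(S_n)$, which is (6).

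*Condition (6) implies inadmissibility.* Let $c$ be the infimum in (6), and let $C_*=C(p,1/4)$ be the constant of Lemma A3. Choose $n_0\ge1$ with $C_*\sum_{i>n_0}t_i\le1/4$. In that lemma, take $Q_0=\sum_{i\le n_0}D(t_i)$, and use the set $D(t_{n_0+i})$ and the cost $t_{n_0+i}$ for $s\in(i-1,i]$. Then $vol(Q_s)\ge cs$.

Let $\mathcal B$ be a closed ball containing every $D(t_i)$, and let $k$ be the probability density proportional to $e^{-|x|}$. For a smooth, compactly supported, nonzero function $\pi\ge0$, put
$$f_\pi(x)=\max_{b\in\mathcal B}\{\nabla\pi(x)^\top b-\pi(x)\Phi(b)\}\ge0 .$$
Convolution gives $\nabla(\pi*k)^\top b\le f_\pi*k+(\pi*k)\Phi(b)$ for $b\in\mathcal B$. Let $\lambda=\min_{Q_0}\pi*k>0$. Then $u=\min\{(\pi*k)/\lambda,1\}$ equals one on $Q_0$ and satisfies (9) with $f=(f_\pi*k)/\lambda$. Letting $T\to\infty$ in (10), we find
$$1\le\frac14+\frac14+\frac{C_*}{c\lambda}\int f_\pi .$$
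Also $\lambda\ge\exp(-\max_{Q_0}|x|)\int\pi k$. Hence there is $c_0>0$, independent of $\pi$, such that
$$\int f_\pi\ge c_0\int\pi k. \tag{16}$$

The measurable maps $g:\mathbb R^p\to\mathcal B$ form a convex, weak-$*$ compact subset of $L^\infty$. The functional
$$\mathcal L(g,\pi)=\int\{-g^\top\nabla\pi+\Phi(g)\pi+c_0k\pi\}$$
is convex and weak-$*$ lower semicontinuous in $g$, and linear in $\pi$. Pointwise minimization and (16) give $\min_g\mathcal L(g,\pi)\le0$ for each $\pi$. By (F3), a single $g$ satisfies $\mathcal L(g,\pi)\le0$ for all $\pi$.

Since $g$ is bounded, smooth cutoffs extend this inequality to normal densities $\pi$. Take the density of $\hat x=\Sigma^{-1}X/2$, whose mean is $x$, and put $b(x)=\mathbf Eg(\hat x)$. We obtain
$$\operatorname{div}b(x)+\mathbf E\Phi(g(\hat x))\le-c_0\mathbf Ek(\hat x)<0 .$$
By Jensen's inequality, $\mathbf E|g-b|^2+\Phi(b)=\mathbf E|g|^2+\Phi_0(b)\le\mathbf E\Phi(g)$. So (5) is negative at every $m$ for the decision $X+g(\hat x)$. ■

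**PROOF OF COROLLARY 2:** Write $\omega=p-p_K/2$. Since $tD(1)\subset D(t)\subset\{|b|\le\sqrt t\}$ for $t\le1$, we have $p/2\le\omega\le p$. Write $S_n=\sum_{i\le n}D(t_i)$.

If $p_K>2$, then $\omega<p-1$, and $t_i=i^{-(p-1)/\omega}$ is summable. The set $S_n$ contains $nD(t_n)$, whose volume is of order $n$. So (6) holds.

Let $p_K\le2$, and let $(t_i)$ be any positive sequence with finite sum $\tau$. Given $\varepsilon\in(0,1)$, choose $n_0$ with $\sum_{i>n_0}t_i\le\varepsilon$, and put $G_n=(n/\varepsilon)D(\varepsilon/n)$. By convexity, $S_n\subset S_{n_0}+\varepsilon G_n$. Since $D(t)/t$ increases as $t$ decreases, $S_{n_0}\subset\tau G_n$ for large $n$. Also $vol(G_n)\le Cn/\varepsilon$, with $C$ independent of $\varepsilon$, and $G_n$ lies in the ball of radius $\sqrt{n/\varepsilon}$.

Expand $vol(S_{n_0}+\varepsilon G_n)$ as in (F2). The terms with $l\le1$ are $O(\sqrt n)$. The others sum to at most $(1+\tau)^p\varepsilon^2vol(G_n)$. Hence
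$$\limsup_{n\to\infty}vol(S_n)/n\le C(1+\tau)^p\varepsilon .$$
As $\varepsilon$ is arbitrary, (6) fails.

Finally, let $\Delta(t)=\max\{|\det(b_1,\dots,b_p)|:b_i\in D(t)\}$. For a maximizer, $D(t)$ contains the simplex with vertices $0,b_1,\dots,b_p$. By Cramer's rule, it is contained in $\sum_i[-b_i,b_i]$. Thus $\Delta(t)/p!\le vol(D(t))\le2^p\Delta(t)$. If $K$ is semialgebraic, then so are $\Phi$ and $\Delta$, and (F4) gives $vol(D(t))\asymp t^\omega$ with $\omega$ rational. ■
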